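\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\calB}{\mathcal{B}}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\calL}{\mathcal{L}}
\newcommand{\calU}{\mathcal{U}}
\newcommand{\calV}{\mathcal{V}}
\newcommand{\calX}{\mathcal{X}}
\newcommand{\calY}{\mathcal{Y}}
\newcommand{\calZ}{\mathcal{Z}}
\newcommand{\rmL}{\mathrm{L}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Maximal Leakage in the Two-Layer Shannon Cipher System: A Short Proof and a Correction}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We revisit the inner and outer bounds of Wu, Bai and Zhou on the normalized maximal leakage region for successive refinement of the Shannon cipher system. We keep their hypotheses: a memoryless source with full support on a finite alphabet, bounded distortion measures that allow zero distortion, positive distortion levels, and message rates strictly above those needed for reliability. Under these hypotheses, a short argument determines the region exactly for all key rates, under either a joint excess-distortion probability (JEP) constraint or an expected distortion constraint. The achievability part writes one binary description of the source, cuts it in two and applies one-time pads. The converse part changes the source distribution and applies the chain rule for mutual information. The outer bound of Wu, Bai and Zhou follows as stated. Their inner bound is false in general. We give two counterexamples, together with a necessary and sufficient condition for the bound to hold.
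\end{abstract}

\section{Introduction}
In the Shannon cipher system (SCS)~\cite{shannon}, a sender describes a source over a public noiseless link and protects the description with a key known to the receiver. If the key is shorter than the description, an eavesdropper learns something about the source. This loss of secrecy has been measured by the eavesdropper's distortion (Yamamoto~\cite{yamamoto}, Schieler and Cuff~\cite{schieler}), by her guessing effort (Merhav and Arikan~\cite{merhav}), and by her chance of producing a good estimate (Weinberger and Merhav~\cite{weinberger}, Issa and Wagner~\cite{issa17}). Issa, Wagner and Kamath~\cite{iwk} measured it by \emph{maximal leakage}, the logarithm of the largest factor by which the message raises the probability of guessing a randomized function of the source. They found the least leakage rate of the lossy SCS with one decoder.

In successive refinement, one message yields a coarse reproduction and a second message improves it. Koshelev~\cite{koshelev} and Equitz and Cover~\cite{equitz} asked when both stages can operate at their rate-distortion limits. Rimoldi~\cite{rimoldi} found the rate region, and Kanlis and Narayan~\cite{kanlis} found the exponent of the joint excess-distortion probability (JEP).

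Wu, Bai and Zhou~\cite{wbz} combined the two models. Their main result~\cite[Theorem 1]{wbz} states an inner and an outer bound on the pairs of normalized maximal leakages achievable under JEP, and~\cite[Theorem 3]{wbz} is the counterpart for expected distortion. Their achievability proof bins codebooks obtained from a two-layer covering lemma. Their JEP converse analyzes an eavesdropper who guesses in turn the keys, a joint type, the source sequence and a function of it. Their converse for expected distortion passes through a two-layer version of the causal disclosure problem of~\cite{schieler}. We know of no other proof of these bounds, and we ask how much of this machinery is needed.

\subsection{Main Contributions}
Under the hypotheses of~\cite{wbz}, namely the finite-alphabet model of Section~\ref{sec:model} and the strict rate conditions~\eqref{eq:rates}, we show that the leakage constraints act only as additional rate constraints. A leakage pair is in the region if and only if two explicit \emph{effective rates} lie in Rimoldi's region for every source distribution in a divergence ball (Theorem~\ref{thm:jep}). For expected distortion the ball shrinks to a point and the same proof applies (Theorem~\ref{thm:exp}).

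The outer bounds of~\cite{wbz} follow at once, with no added assumption. The inner bounds cannot be proved as stated, because they are false. They fail when the second message is too short to carry the refinement, even for a fair binary source with Hamming distortion (Remark~\ref{rem:ex1}). They can also fail for every rate of the second message, when a first layer of least rate cannot be refined optimally (Remark~\ref{rem:ex2}). Corollary~\ref{cor:bounds} identifies the cases in which they hold and proves them in all of these cases.

The proof uses no guessing scheme, no type-dependent binning and no causal disclosure. It cites no coding theorem, covering lemma or continuity property of rate-distortion functions. Beyond elementary probability and the basic properties of mutual information, it needs only the counting facts (T1) and (T2) below.

The individual ideas are known. Compression followed by a partial one-time pad appears in~\cite{yamamoto,iwk,wbz}. Covering a type class by random selection goes back to Berger~\cite{berger}, and its two-layer use is standard~\cite{rimoldi,kanlis}, as is moving refinement bits into the first message. Running a code on a different source distribution is Marton's method~\cite{marton}. It is noted in~\cite[Lemma 2 and the discussion after it]{iwk} that maximal leakage dominates mutual information under every input distribution. The converses of~\cite{iwk,wbz} use this inequality for expected distortion only. Our simplification comes from combining it with Marton's method, so that it covers JEP as well. Finally, Chen, Boche and Geitz~\cite{chen} observed, in a joint source-channel model, that refinement data sent in the first phase causes excess leakage. Remark~\ref{rem:ex1} reflects a similar effect.

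\subsection{Organization of the Rest of the Paper}
Section~\ref{sec:model} gives the model. Section~\ref{sec:results} states the results and compares them with~\cite{wbz}. Sections~\ref{sec:ach} and~\ref{sec:conv} prove the two parts of Theorem~\ref{thm:jep}. Section~\ref{sec:exp} treats expected distortion, and Section~\ref{sec:end} concludes.

\section{Problem Formulation and Definitions}\label{sec:model}
\subsection*{Notation}
All alphabets are finite and logarithms are to base $2$. We write $\{t\}^+=\max\{t,0\}$, and $H_b$ is the binary entropy function. Inequalities between vectors hold coordinatewise. As in~\cite{wbz}, we treat lengths of bit strings as integers. Rounding them down costs $O(1)$ bits and affects nothing below. An $n$-type is the empirical distribution of a sequence of length $n$. We use two standard facts~\cite[Lemmas 2.2, 2.5 and 2.6]{ck}.
\begin{itemize}
\item[(T1)] There are at most $(n+1)^{|\calX|}$ $n$-types on $\calX$. The sequences of type $Q$ have total $P^n$-probability at most $2^{-nD(Q\|P)}$.
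\item[(T2)] Let $T$ be an $n$-type on $\calU\times\calV$ and let $u^n$ have type $T_U$. The number of $v^n$ such that $(u^n,v^n)$ has type $T$ lies between $(n+1)^{-|\calU||\calV|}2^{nH_T(V|U)}$ and $2^{nH_T(V|U)}$.
\end{itemize}

\subsection{Problem Formulation}
The source $X^n$ is i.i.d.\ with a distribution $P$ of full support on $\calX$. The reproduction alphabets are $\calY$ and $\calZ$. Fix positive message rates $R_1,R_2$ and positive key rates $r_1,r_2$. The keys $K_i\in\{0,1\}^{nr_i}$ are uniform, and $X^n,K_1,K_2$ are independent.

\begin{definition}\label{def:code}
A code of blocklength $n$ consists of encoders $f_1,f_2$ and decoders $\phi_1,\phi_2$, which produce
\begin{align}
M_i&=f_i(X^n,K_i)\in\{0,1\}^{nR_i},\qquad i=1,2,\\
Y^n&=\phi_1(M_1,K_1),\qquad Z^n=\phi_2(M_1,M_2,K_1,K_2).
\end{align}
\end{definition}
This is~\cite[Definition 1]{wbz}. The informal description in~\cite{wbz} also gives $K_1$ to $f_2$, and Remark~\ref{rem:key} covers that reading.

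\subsection{Definitions of Reliability and Secrecy Criteria}
Fix distortion measures $d_1:\calX\times\calY\to[0,\infty)$ and $d_2:\calX\times\calZ\to[0,\infty)$ with $\min_y d_1(x,y)=\min_z d_2(x,z)=0$ for every $x$. They extend to sequences by averaging. Fix levels $D_1,D_2>0$. The JEP is the probability of the event
\begin{equation}
\calE:=\{d_1(X^n,Y^n)>D_1\ \text{or}\ d_2(X^n,Z^n)>D_2\}.
\end{equation}
Since $P$ has full support, the maximal leakage~\cite{iwk} from the source to a message $M$ is
\begin{equation}\label{eq:leak}
\rmL(X^n\to M):=\log\sum_m\max_{x^n\in\calX^n}P_{M|X^n}(m|x^n).
\end{equation}

\begin{definition}
Let $\alpha>0$. A pair $(L_1,L_2)$ is achievable under JEP if some sequence of codes satisfies
\begin{equation}\label{eq:ach}
\limsup_{n\to\infty}\frac1n\rmL(X^n\to M_1)\le L_1,\qquad
\limsup_{n\to\infty}\frac1n\rmL(X^n\to M_1M_2)\le L_2,
\end{equation}
and $\Pr\{\calE\}\le2^{-n\alpha}$ for all large $n$. The closure of the set of these pairs is denoted by $\calL$. The region $\calL_{\exp}$ is defined in the same way, with the JEP constraint replaced by $\E[d_1(X^n,Y^n)]\le D_1$ and $\E[d_2(X^n,Z^n)]\le D_2$.
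\end{definition}

\section{Main Results}\label{sec:results}
\subsection{JEP Reliability Criterion}
An \emph{extension} of a distribution $Q$ on $\calX$ is a distribution $T$ on $\calX\times\calY\times\calZ$ with $T_X=Q$. Put
\begin{equation}
g(T):=\big(I_T(X;Y),\ I_T(X;Y,Z),\ \E_T[d_1(X,Y)],\ \E_T[d_2(X,Z)]\big).
\end{equation}
The map $g$ is continuous, and each coordinate is convex on the extensions of a fixed $Q$. Let $R(Q,D_1)$ be the minimum of $I_T(X;Y)$ over extensions of $Q$ with $\E_T[d_1]\le D_1$. Let $R(Q,S,D_1,D_2)$ be the minimum of $I_T(X;Y,Z)$ over extensions with $I_T(X;Y)\le S$, $\E_T[d_1]\le D_1$ and $\E_T[d_2]\le D_2$, where $\min\emptyset=\infty$. Thus, for real $S,S'$,
\begin{equation}\label{eq:witness}
R(Q,S,D_1,D_2)\le S'\quad\Longleftrightarrow\quad g(T)\le(S,S',D_1,D_2)\ \text{for some extension $T$ of $Q$}.
\end{equation}
The triples $(Q,S,S')$ with this property form a closed set, because $T$ ranges over a compact set.

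Let $\calB_\alpha:=\{Q:D(Q\|P)\le\alpha\}$ and
\begin{equation}
R^*:=\sup_{Q\in\calB_\alpha}R(Q,D_1),\qquad F(S):=\sup_{Q\in\calB_\alpha}R(Q,S,D_1,D_2).
\end{equation}
The function $F$ is nonincreasing. The hypotheses of~\cite[Theorem 1]{wbz} are the rate conditions
\begin{equation}\label{eq:rates}
R_1>R^*,\qquad R_1+R_2>F(R_1).
\end{equation}
Finally, let $\bar r_1:=\min\{r_1,R_1\}$, and define the \emph{effective rates} of a pair $(L_1,L_2)$ by
\begin{equation}\label{eq:AB}
A:=\min\{R_1,\ L_1+r_1,\ L_2+r_1\},\qquad B:=\min\{A+R_2,\ L_2+\bar r_1+r_2\}.
\end{equation}

\begin{theorem}\label{thm:jep}
If $\alpha>0$ and~\eqref{eq:rates} holds, then
\begin{equation}\label{eq:region}
\calL=\big\{(L_1,L_2)\in[0,\infty)^2:F(A)\le B\big\}.
\end{equation}
\end{theorem}
The proof is in Sections~\ref{sec:ach} and~\ref{sec:conv}. It shows that $A$ and $B$ are the largest rates at which information about the source can reach the two decoders within the message, key and leakage budgets.

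To compare with~\cite{wbz}, put $\Delta(Q):=R(Q,R_1,D_1,D_2)-R(Q,D_1)\ge0$ and
\begin{align}
\Lambda_1&:=\{R^*-r_1\}^+,\qquad \Lambda_2^{\rm out}:=\{F(R_1)-r_1-r_2\}^+,\\
\Lambda_2&:=\sup_{Q\in\calB_\alpha}\big(\{R(Q,D_1)-r_1\}^++\{\Delta(Q)-r_2\}^+\big).
\end{align}
Let $\calL^{\rm in}:=[\Lambda_1,\infty)\times[\Lambda_2,\infty)$ and $\calL^{\rm out}:=[\Lambda_1,\infty)\times[\Lambda_2^{\rm out},\infty)$. The assertion of~\cite[Theorem 1]{wbz} is that~\eqref{eq:rates} implies $\calL^{\rm in}\subseteq\calL\subseteq\calL^{\rm out}$.

\begin{corollary}\label{cor:bounds}
Assume the hypotheses of Theorem~\ref{thm:jep}, and let $A^*:=\max\{R^*,\bar r_1\}$.
\begin{itemize}
\item[i)] $\calL\subseteq\calL^{\rm out}$.
\item[ii)] $\calL^{\rm in}\subseteq\calL$ if and only if
\begin{equation}\label{eq:iff}
F(A^*)\le\min\{A^*+R_2,\ \Lambda_2+\bar r_1+r_2\}.
\end{equation}
\item[iii)] In particular, $\calL^{\rm in}\subseteq\calL$ for all key rates if
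\begin{equation}\label{eq:suff}
F(R^*)=F(R_1)\le R^*+R_2.
\end{equation}
If $r_1\le R(Q,D_1)$ and $r_2\le\Delta(Q)$ for all $Q\in\calB_\alpha$, as in~\cite[Corollary 2]{wbz}, then~\eqref{eq:suff} is also necessary.
\end{itemize}
\end{corollary}
\begin{IEEEproof}
i) If $F(A)\le B$, then~\eqref{eq:witness} gives $R^*\le A\le L_1+r_1$. Also $F(R_1)\le F(A)\le B\le L_2+r_1+r_2$.

ii) The inclusion holds exactly when $(\Lambda_1,\Lambda_2)\in\calL$. Since $\Lambda_1\le\Lambda_2$ and $R^*<R_1$, this pair has $A=\min\{R_1,\max\{R^*,r_1\}\}=A^*$. For it, $F(A)\le B$ reads~\eqref{eq:iff}.

iii) For $Q\in\calB_\alpha$ we have $R(Q,D_1)\le R_1$, so $R(Q,D_1)\le\{R(Q,D_1)-r_1\}^++\bar r_1$. Adding $\Delta(Q)\le\{\Delta(Q)-r_2\}^++r_2$ gives $F(R_1)\le\Lambda_2+\bar r_1+r_2$. Since $A^*\ge R^*$, condition~\eqref{eq:suff} now implies~\eqref{eq:iff}. Under the stated bounds on the key rates, $A^*=R^*$ and $\Lambda_2+\bar r_1+r_2=F(R_1)\le F(R^*)$, so~\eqref{eq:iff} implies~\eqref{eq:suff}.
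\end{IEEEproof}

The next two remarks show that either inequality in~\eqref{eq:iff} can fail although~\eqref{eq:rates} holds. In both, $P$ is uniform, $\alpha$ is arbitrary, $R_1=1$, $r_1=r_2=0.05$ and $D_2=0.1$. In both, $R^*>r_1$, so $A^*=R^*$.

\begin{remark}[A short second message]\label{rem:ex1}
Take binary alphabets, Hamming distortions, $D_1=0.2$ and $R_2=0.2$. Then $R^*=1-H_b(0.2)\approx0.278$ and $F(R_1)\le1$, so~\eqref{eq:rates} holds. By Fano's inequality at $Q=P$,
\begin{equation}
F(R^*)\ge1-H_b(0.1)>0.53>R^*+R_2.
\end{equation}
Hence $\calL^{\rm in}\not\subseteq\calL$. Part of the refinement must travel in $M_1$, and it adds to the leakage of $M_1$.
\end{remark}

\begin{remark}[A first layer that cannot be refined optimally]\label{rem:ex2}
Let $X=(X',X'')$ and $Y=(Y',Y'')$ be pairs of bits, and let $Z$ be a bit. Let $d_1$ be the fraction of positions in which $X$ and $Y$ differ, and let $d_2$ be the indicator of $Z\ne X'$. Take $D_1=1/4$ and any $R_2>0$.

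For any $Q$, flipping the two bits independently with probability $1/4$ shows that $R(Q,D_1)\le2-2H_b(1/4)\approx0.377$. Flipping them with probabilities $0.1$ and $0.4$, and setting $Z=Y'$, shows that
\begin{equation}
\Lambda_2\le F(R_1)\le2-H_b(0.1)-H_b(0.4)<0.57.
\end{equation}
So~\eqref{eq:rates} holds. Now take an extension of $P$ that meets both distortion levels, and let $e',e''$ be the error probabilities of $Y',Y''$. Since $e'+e''\le1/2$, Fano's inequality and the concavity of $H_b$ give
\begin{equation}
I(X;Y)\ge2-H_b(e')-H_b(e'')\ge2-2H_b(1/4).
\end{equation}
The last step is strict unless $e'=e''=1/4$. Thus $R^*=2-2H_b(1/4)$, and $I(X;Y)\le R^*$ forces $e''=1/4$. From $I(X;Y,Z)\ge2-H(X'|Z)-H(X''|Y'')$ we obtain
\begin{equation}
F(R^*)\ge2-H_b(0.1)-H_b(1/4)>0.71>\Lambda_2+r_1+r_2.
\end{equation}
Again $\calL^{\rm in}\not\subseteq\calL$.
\end{remark}

\begin{remark}[The assumptions missing from~\cite{wbz}]
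For each type $Q$, the code in~\cite[Section IV-B]{wbz} is given first-layer rate $R(Q,D_1)$ and total rate $R(Q,R_1,D_1,D_2)$. At that first-layer rate, however, the least total rate is $R(Q,R(Q,D_1),D_1,D_2)$. In addition, the second message has rate $\Delta(Q)$, which~\eqref{eq:rates} does not bound by $R_2$. The construction therefore presupposes that
\begin{equation}
R(Q,R(Q,D_1),D_1,D_2)=R(Q,R_1,D_1,D_2)\quad\text{and}\quad\Delta(Q)\le R_2\qquad\text{for all }Q\in\calB_\alpha.
\end{equation}
Since $R(Q,D_1)\le R^*\le R_1$, these assumptions imply~\eqref{eq:suff}. Under them, Corollary~\ref{cor:bounds} gives both inclusions of~\cite[Theorem 1]{wbz} for all key rates.
\end{remark}

\begin{remark}[If $f_2$ also knows $K_1$]\label{rem:key}
In this variant, Theorem~\ref{thm:jep} holds with $r_1$ in place of $\bar r_1$ in the definition of $B$. In Section~\ref{sec:ach}, append the $n(r_1-\bar r_1)$ unused bits of $K_1$ to $K_2$. In Section~\ref{sec:conv}, omit~\eqref{eq:b3}, the only step that restricts the inputs of $f_2$. The outer bound follows as before. The two regions coincide when $r_1\le R_1$, so both counterexamples apply to this variant too.
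\end{remark}

\subsection{Expected Distortion Reliability Criterion}
Now set $\alpha=0$ in the definitions above, so that $\calB_0=\{P\}$. Then~\eqref{eq:rates}, $\calL^{\rm in}$ and $\calL^{\rm out}$ become the hypotheses and the two bounds of~\cite[Theorem 3]{wbz}.

\begin{theorem}\label{thm:exp}
If~\eqref{eq:rates} holds with $\alpha=0$, then $\calL_{\exp}$ equals the right side of~\eqref{eq:region} with $\alpha=0$.
\end{theorem}
The proof is in Section~\ref{sec:exp}. Corollary~\ref{cor:bounds} and both counterexamples were derived from~\eqref{eq:rates} and~\eqref{eq:region} alone, so they hold for $\calL_{\exp}$ with $\alpha=0$.

\section{Achievability Proof of Theorem~\ref{thm:jep}}\label{sec:ach}
Let $L_1,L_2\ge0$ satisfy $F(A)\le B$. The definitions in~\eqref{eq:AB} give
\begin{equation}\label{eq:budget}
0\le A-\bar r_1\le\min\{L_1,L_2\},\qquad B-\bar r_1-r_2\le L_2,\qquad 0\le B-A\le R_2.
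\end{equation}
Fix $\eps\in(0,1)$ and put
\begin{equation}
A_\eps:=(1-\eps)A+\eps R_1,\qquad B_\eps:=(1-\eps)B+\eps(R_1+R_2).
\end{equation}
Then $\bar r_1\le A_\eps\le R_1$ and $0\le B_\eps-A_\eps\le R_2$. We describe the source by $nB_\eps$ bits, of which the first $nA_\eps$ suffice for $\phi_1$.

\subsection{Type Selection and Covering}
\begin{lemma}\label{lem:select}
There is $\delta>0$ such that, for all large $n$, every $n$-type $Q$ with $D(Q\|P)\le\alpha+\delta$ extends to an $n$-type $T$ with
\begin{equation}\label{eq:slack}
g(T)\le(A_\eps-\delta,\ B_\eps-\delta,\ D_1-\delta,\ D_2-\delta).
\end{equation}
\end{lemma}
\begin{IEEEproof}
First fix any $Q\in\calB_\alpha$, and consider the four inequalities $g(T)\le(R_1,R_1+R_2,D_1,D_2)$. By the second condition in~\eqref{eq:rates}, some extension $T_1$ of $Q$ satisfies all four, the second strictly. By the first condition, some extension $T_2$ satisfies the other three strictly: take a minimizer for $R(Q,D_1)$, replace $Y$ with small probability by a zero-distortion letter, and let $Z$ be a zero-distortion letter. By convexity, $T_3:=(1-t)T_1+tT_2$ satisfies all four strictly for small $t>0$. Since $F(A)\le B$, some extension $T_0$ has $g(T_0)\le(A,B,D_1,D_2)$. Hence $T^*:=(1-\eps)T_0+\eps T_3$ extends $Q$ and satisfies
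\begin{equation}\label{eq:strict}
g(T^*)<(A_\eps,B_\eps,D_1,D_2)\quad\text{in every coordinate}.
\end{equation}

Suppose the lemma is false. Then for each $k$ its conclusion with $\delta=1/k$ fails at some $n_k\ge k$ and some $n_k$-type $Q_k$. Along a subsequence, $Q_k\to Q\in\calB_\alpha$. Write the extension $T^*$ of this $Q$ as $Q(x)W(y,z|x)$ for a channel $W$. For each $x$, round the numbers $n_kQ_k(x)W(y,z|x)$ up or down so as to preserve their integer sum. This gives $n_k$-types that extend $Q_k$ and converge to $T^*$. By~\eqref{eq:strict} and the continuity of $g$, they satisfy~\eqref{eq:slack} with $\delta=1/k$ for large $k$, a contradiction.
\end{IEEEproof}

\begin{lemma}\label{lem:cover}
Let $T$ be an $n$-type on $\calX\times\calY\times\calZ$, let $y^n$ have type $T_Y$, and put $p:=(n+1)^{-|\calX||\calY||\calZ|}2^{-nI_T(X;Z|Y)}$. There is a list of $N:=\lceil n|\calX|/p\rceil$ sequences in $\calZ^n$ such that, whenever $(x^n,y^n)$ has type $T_{XY}$, the triple $(x^n,y^n,z^n)$ has type $T$ for some listed $z^n$.
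\end{lemma}
\begin{IEEEproof}
Draw the $N$ entries independently and uniformly from those $z^n$ for which $(y^n,z^n)$ has type $T_{YZ}$. By (T2), applied once to $(x^n,y^n)$ and once to $y^n$, each entry suits a given $x^n$ with probability at least $p$. The probability that some $x^n$ has no suitable entry is at most $|\calX|^n(1-p)^N\le|\calX|^ne^{-n|\calX|}<1$.
\end{IEEEproof}

\subsection{Coding Scheme and Reliability Analysis}
For each $n$-type $Q$ with $D(Q\|P)\le\alpha+\delta$, fix $T$ as in Lemma~\ref{lem:select}. Apply Lemma~\ref{lem:cover} with a constant in the role of $Y$ and with $Y$ in the role of $Z$. This gives a list of sequences $y^n$ such that every $x^n$ of type $Q$ has joint type $T_{XY}$ with one of them. For each listed $y^n$, apply the lemma again to obtain a list of sequences $z^n$. Every $x^n$ of type $Q$ then has listed $y^n$ and $z^n$ for which $(x^n,y^n,z^n)$ has type $T$. Describe $x^n$ by three consecutive fields, whose widths depend only on $n$ and $Q$:
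\begin{itemize}
\item the type $Q$, in a fixed number $O(\log n)$ of bits;
\item the index of $y^n$, in $nI_T(X;Y)+O(\log n)$ bits;
\item the index of $z^n$ in the list of $y^n$, in $nI_T(X;Z|Y)+O(\log n)$ bits.
\end{itemize}
The implied constants depend only on the alphabets. By~\eqref{eq:slack} and the chain rule, for large $n$ the first two fields occupy at most $nA_\eps$ bits and all three occupy at most $nB_\eps$ bits. Append zeros to reach length $nB_\eps$. Describe sequences of all other types by the all-zero string.

Cut the description after $nA_\eps$ bits, and let $s:=\min\{r_2,B_\eps-A_\eps\}$. The message $M_1$ is the first piece, with $n\bar r_1$ bits of $K_1$ added modulo $2$ to its leading bits. The message $M_2$ is the second piece, with $ns$ bits of $K_2$ added in the same way. The messages have at most $nR_1$ and $nR_2$ bits, and each encoder uses only $x^n$ and its own key.

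After removing the keys, $\phi_1$ reads $y^n$ and $\phi_2$ reads $z^n$. A decoder that cannot parse its string outputs a fixed sequence. If the type $Q$ of $x^n$ satisfies $D(Q\|P)\le\alpha+\delta$, the distortions are at most $D_1-\delta$ and $D_2-\delta$ by~\eqref{eq:slack}. By (T1), the remaining sequences have total probability at most
\begin{equation}\label{eq:err}
(n+1)^{|\calX|}2^{-n(\alpha+\delta)},
\end{equation}
which is below $2^{-n\alpha}$ for large $n$.

\subsection{Maximal Leakage Analysis}
Suppose a message has $\ell$ bits, of which $k$ are masked by distinct key bits. Each of its $2^\ell$ values has conditional probability at most $2^{-k}$ given any $x^n$, so its leakage~\eqref{eq:leak} is at most $\ell-k$. Therefore
\begin{align}
\frac1n\rmL(X^n\to M_1)&\le A_\eps-\bar r_1,\\
\frac1n\rmL(X^n\to M_1M_2)&\le B_\eps-\bar r_1-s=\max\{A_\eps-\bar r_1,\ B_\eps-\bar r_1-r_2\}.
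\end{align}
By~\eqref{eq:budget}, the limits of the right sides as $\eps\to0$ are at most $L_1$ and $L_2$. Since $\calL$ is closed, $(L_1,L_2)\in\calL$.

\section{Converse Proof of Theorem~\ref{thm:jep}}\label{sec:conv}
Take a sequence of codes that achieves $(L_1,L_2)$. Leakage is nonnegative, so $L_1,L_2\ge0$. Fix $Q$ with $D(Q\|P)<\alpha$, and run the same codes, with the same key distribution, on the source $X^n\sim Q^n$. All expectations and mutual informations in this section refer to this experiment.

\subsection{Change of Measure}
The codes remain reliable. Choose $\beta$ with $D(Q\|P)<\beta<\alpha$. Then
\begin{equation}
{\Pr}_Q\{\calE\}\le{\Pr}_Q\big\{Q^n(X^n)>2^{n\beta}P^n(X^n)\big\}+2^{n\beta}\,{\Pr}_P\{\calE\}\to0,
\end{equation}
by the law of large numbers and the JEP constraint. Since the distortion measures are bounded,
\begin{equation}\label{eq:dist}
\E[d_1(X^n,Y^n)]\le D_1+o(1),\qquad\E[d_2(X^n,Z^n)]\le D_2+o(1).
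\end{equation}

The leakage bounds also remain in force, because the channel from $X^n$ to the messages is unchanged. Let $M$ be $M_1$ or $(M_1,M_2)$, and let $\lambda:=\rmL(X^n\to M)$ as in~\eqref{eq:leak}. Then $q(m):=2^{-\lambda}\max_{x^n}P_{M|X^n}(m|x^n)$ is a probability distribution, so $I(X^n;M)\le\E\big[\log\big(P_{M|X^n}(M|X^n)/q(M)\big)\big]\le\lambda$. With~\eqref{eq:ach} and $I(X^n;M_1)\le I(X^n;M_1,M_2)$, this gives
\begin{equation}\label{eq:mi}
I(X^n;M_1)\le n\min\{L_1,L_2\}+o(n),\qquad I(X^n;M_1,M_2)\le nL_2+o(n).
\end{equation}

\subsection{Information Available to the Decoders}
Let $a_n:=I(X^n;M_1,K_1)$ and $b_n:=I(X^n;M_1,M_2,K_1,K_2)$. By the chain rule, adjoining a $k$-bit variable raises a mutual information by at most $k$. Hence
\begin{align}
a_n&\le I(X^n;K_1)+nR_1=nR_1,\\
a_n&\le I(X^n;M_1)+nr_1,\\
b_n&\le I(X^n;M_1,K_1,K_2)+nR_2=a_n+nR_2,\\
b_n&\le I(X^n;M_1,M_2)+n(r_1+r_2),\\
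b_n&\le I(X^n;M_2,K_1,K_2)+nR_1=I(X^n;M_2,K_2)+nR_1\le I(X^n;M_1,M_2)+n(R_1+r_2).\label{eq:b3}
\end{align}
The equalities hold because $K_1$ is independent of $(X^n,M_2,K_2)$ and $K_2$ is independent of $(X^n,M_1,K_1)$. By~\eqref{eq:mi} and~\eqref{eq:AB}, these five bounds give
\begin{equation}\label{eq:ab}
a_n\le nA+o(n),\qquad b_n\le nB+o(n).
\end{equation}

\subsection{Final Steps}
The source letters are independent, and each reproduction is a function of its decoder's inputs. Hence
\begin{equation}
\sum_{j=1}^nI(X_j;Y_j)\le I(X^n;Y^n)\le a_n,\qquad\sum_{j=1}^nI(X_j;Y_j,Z_j)\le I(X^n;Y^n,Z^n)\le b_n.
\end{equation}
Let $T_n$ be the average over $j$ of the distributions of $(X_j,Y_j,Z_j)$. It extends $Q$. By convexity, \eqref{eq:dist} and~\eqref{eq:ab}, we have $g(T_n)\le(A,B,D_1,D_2)+o(1)$. Any limit point of $(T_n)$ then shows, through~\eqref{eq:witness}, that
\begin{equation}\label{eq:final}
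R(Q,A,D_1,D_2)\le B.
\end{equation}

If $D(Q\|P)=\alpha$, then $Q_t:=(1-t)Q+tP$ has $D(Q_t\|P)\le(1-t)\alpha<\alpha$ for $t\in(0,1)$, and $Q_t\to Q$ as $t\to0$. Since~\eqref{eq:final} is a closed condition on $(Q,A,B)$, it holds for all $Q\in\calB_\alpha$. Since $A$ and $B$ are continuous in $(L_1,L_2)$, it also holds for limits of achievable pairs. Thus $F(A)\le B$ throughout $\calL$.

\section{Proof of Theorem~\ref{thm:exp}}\label{sec:exp}
Section~\ref{sec:ach} does not use $\alpha>0$. With $\alpha=0$, its code has distortions at most $D_1-\delta$ and $D_2-\delta$ outside an event whose probability is bounded by~\eqref{eq:err} and so tends to zero. The distortion measures are bounded, so both expected distortion constraints hold for large $n$. The leakage analysis is unchanged.

For the converse, take $Q=P$. Then~\eqref{eq:dist} holds by assumption, and the argument from there to~\eqref{eq:final} applies without change. Closedness extends~\eqref{eq:final} to limits of achievable pairs, as before.

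\section{Conclusion}\label{sec:end}
For the finite-alphabet model of~\cite{wbz} and under its strict rate conditions, we determined the normalized maximal leakage region under JEP and under expected distortion by a single argument. Secrecy enters only through the effective rates~\eqref{eq:AB}, and an ordinary successive refinement code followed by one-time pads is optimal. The outer bounds of~\cite{wbz} hold as stated, and the inner bounds hold precisely when~\eqref{eq:iff} does. We have not treated achievability when a rate condition in~\eqref{eq:rates} holds with equality, nor sources with infinite alphabets. It would also be of interest to try the same converse on other multiterminal cipher systems.

\end{document}
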